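# How fast local synapses can learn from reward in a noisy linear neuron

Claude

*Autonomous unpublished manuscript*

**Abstract**

A synapse knows only its own input, its own weight, and a feedback signal shared with the other synapses. When the feedback is a reward, which reports the size of an error but not its sign, learning can be slow. Here we ask how much of that slowness is forced by locality. We consider a linear neuron with $n$ bounded weights, binary target weights, independent input spikes of fixed probability, and feedback noise comparable to the initial error. We determine, up to constant factors, the learning time of the best local rule, allowing unlimited memory and arbitrary signalling through the reward. If the mean input is $a\in[0,1]$ standard deviations, that time is $n+n^2/(n^2a^2+\log^2 n)$ trials, whereas a learner who sees all inputs needs order $n$. For zero-mean inputs, locality therefore costs a factor of order $n/\log^2 n$, and exact Bayesian Plasticity with Synaptic Sampling is within a factor $O(\log^2 n)$ of the best local rule. For raw spikes, locality costs only a constant factor. In that case, synapses that sample independently from their priors and then compute their exact posteriors learn in order $n$ trials, using a signal that the usual Gaussian likelihood omits.

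## 1 Introduction

Animals are rarely told what they should have done. Usually they find out only how well they did, and that one number has to guide changes at many synapses. Each of those synapses sees almost nothing of the activity that produced the outcome.

Aitchison et al. [1] turned this restriction into an inference problem. Under their Bayesian Plasticity hypothesis, each synapse computes a posterior over its target weight from its own input, its own weight and the feedback. Under their Synaptic Sampling hypothesis, it draws its weight from that posterior. They singled out inference from local data as possibly their main theoretical contribution, and left its properties for future study. They also found reward feedback hard enough that they simulated it with ten times fewer synapses than the other kinds of feedback.

There are three possible sources of this difficulty. The reward might contain too little information. The information might be there, but out of reach of any one synapse. Or it might be within reach, and lost in the approximations used to derive a learning rule. Analyzing particular rules, as in the classical comparison of weight and node perturbation [2], cannot separate these possibilities. That requires a bound on every local rule. Such a bound has to allow for communication: every weight affects the reward and every synapse sees the reward, so synapses can use their weights to tell each other about their past inputs.

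Here we prove such a bound, for bounded weights, independent spikes and feedback noise comparable to the initial error, and we give rules that attain it. The answer depends on the mean of the input. When the mean is zero, the obstacle is locality, and communication gains only a logarithmic factor over weight perturbation. When the inputs are raw spikes, the information is locally available, but it arrives through a term that the approximate likelihood of [1] sets to zero.

## 2 Results

We use the linear neuron and the reward signal of [1]. On trial $t$, synapse $i$ has weight $w_i(t)$ and receives input $x_i(t)$. Writing $\theta_i$ for its target weight, the noisy error and its magnitude are

$$
\Delta(t)=\sum_{i=1}^n\big(\theta_i-w_i(t)\big)x_i(t)+\xi(t),\qquad f(t)=|\Delta(t)|. \tag{1}
$$

The reward is $-f$. Weights and targets lie in $[-1,1]$. Only their differences matter, so this range can be shifted to respect Dale's law. The noise $\xi(t)\sim\mathcal N(0,n)$ is independent across trials, and its variance is of the same order as the initial squared error.

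Each presynaptic neuron spikes independently on each trial with a fixed probability $p\in(0,1/2]$. Let $z_i(t)$ be the spike indicator, standardized to have mean 0 and variance 1. The input is

$$
x_i(t)=a+z_i(t),\qquad 0\le a\le 1. \tag{2}
$$

The choice $a=\sqrt{p/(1-p)}$ gives *raw* spikes, as in [1], up to a scale factor. The choice $a=0$ gives *balanced* inputs, for which activity is measured relative to its mean. Intermediate values of $a$ may depend on $n$.

In a *local rule*, $w_i(t)$ is an arbitrary function of random coins, private or shared, and of the synapse's past data,

$$
\mathcal D_i(t-1)=\{f(s),x_i(s),w_i(s):s\le t-1\}. \tag{3}
$$

Different synapses may use different functions, and there is no limit on memory or computation. In a *central rule*, the past data of all synapses are pooled.

To measure speed, we take the targets to be independent and equal to $\pm1$ with equal probability. After $T$ trials each target is guessed from the available data. The *learning time* is the smallest $T$ for which the expected fraction of wrong guesses can be made at most $1/10$. Throughout, $n$ is large, $\asymp$ denotes equality up to constant factors, and all constants depend only on $p$.

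**Theorem 1.** *In the model of Eqs. (1)–(3) with binary targets, uniformly in $a\in[0,1]$, the learning times of the best central rule and the best local rule satisfy*

$$
T_{\rm central}\asymp n,\qquad T_{\rm local}\asymp n+\frac{n^2}{n^2a^2+\log^2 n}. \tag{4}
$$

The local learning time is thus of order $n^2/\log^2 n$ for $a\le(\log n)/n$. It then falls as $1/a^2$, and it reaches the central value at $a=n^{-1/2}$.

To see why the mean matters, let $e_i=\theta_i-w_i$, and let $m=a\sum_ie_i$ be the mean of $\Delta$. Expanding the square gives

$$
\mathbb E[z_if^2\mid e]=\gamma e_i^2+2m\,e_i,\qquad \gamma\equiv\mathbb E z_i^3. \tag{5}
$$

The fluctuations in $f^2$ are of order $n$. If $m=0$, the signal in Eq. (5) is at most of order 1, and detecting it takes at least order $n^2$ trials. If $m$ is of order $\sqrt n$, the error has a preferred sign, so its magnitude behaves partly like a signed error. The signal is then of order $\sqrt n$, and order $n$ trials suffice. When $a\ge n^{-1/2}$, the synapses can create such a mean by shifting their weights together.

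With balanced inputs no choice of weights creates a mean, but communication still helps. The synapses hold all weights at $-1$ and remember their inputs on rare trials with errors of order $\sqrt{n\log n}$. They then replay each of these trials, with the synapses that were active making their weights noisy. The resulting drop in reward reveals how many were active, which indicates the sign of the remembered error. Using rare trials gains one factor of $\log n$ because the sign is easier to read, and a second because the trial says more about the targets (Methods, Sec. M3.3).

The main part of Theorem 1 is that no other scheme does better. This follows from a limit on the rate at which a synapse can acquire information. The limit holds for any independent bounded targets, including drifting ones.

**Theorem 2.** *In the model of Eqs. (1)–(3), let each target be a random trajectory $\theta_i=(\theta_i(1),\dots,\theta_i(T))$ with values in $[-1,1]$. Suppose the trajectories are independent of each other and of the spikes, noise and coins. Then for every local rule,*

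$$
\frac1n\sum_{i=1}^n I\big(\theta_i;\mathcal D_i(T)\big)\le C\,T\min\left\{\frac1n,\ a^2+\frac{\log^2n}{n^2}\right\}, \tag{6}
$$

*where $I$ is mutual information. The bound still holds if all coins are added to $\mathcal D_i(T)$.*

The proof (Methods, Sec. M2) compares two quantities. One, $D$, is the information that the rewards carry about the joint state of the synapses. The other, $S$, measures how strongly the rewards constrain the synapses one at a time, and it bounds the sum in Eq. (6). For balanced inputs we show that

$$
S\le C\big(D\log n+T/n\big),\qquad D\le C\big(\sqrt{TS/n}+T/n\big). \tag{7}
$$

The first inequality says that individual synapses can extract little beyond what has been broadcast. The second says that broadcasting requires many synapses to vary together, which necessarily reveals something about each of them. Together they give $S=O(T\log^2n/n)$. They also show that the reward, although it is a real number, conveys only $O(\log n/n)$ nats per trial about the state of the synapses.

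We can now compare the hypotheses of [1] with this limit. By an *exactly Bayesian* synapse we mean one that computes the true conditional distribution of $\theta_i$ given its data, taking into account the behavior of the other synapses, and finally guesses the more probable value. We consider two versions of Synaptic Sampling. Under *online sampling*, each weight is drawn independently from that synapse's current posterior. Under *frozen sampling*, each weight is drawn independently from the prior on every trial, and what has been learned is expressed only at the end.

**Theorem 3.** *Consider exactly Bayesian synapses in the setting of Theorem 1.*

*(i) With online sampling and $a=0$, the expected posterior variance after $T$ trials is at most $(1+cT/n^2)^{-1/2}$. The learning time is $O(n^2)$, and so is within a factor $O(\log^2n)$ of the best local rule.*

*(ii) With frozen sampling and any $a\in[0,1]$, the learning time is $\asymp n^2/(1+na^2)$. For raw spikes it is $\asymp n$.*

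Part (ii) involves no shared perturbation. The mean error is supplied by the synapses' own ignorance: their $n$ independent mistakes add up to a bias of order $a\sqrt n$, which persists from trial to trial. A synapse can use this bias without knowing its sign. When it happens to sample the correct weight, its spikes are uncorrelated with the reward. When it samples the wrong one, Eq. (5) shows that they are typically correlated with it.

The likelihood used in [1] (their Eq. M.37) treats the contribution of the other synapses as fresh, zero-mean noise. This removes the persistent bias, and with it the term responsible for the speed-up in part (ii). Table 1 summarizes the results.

| Learner | Balanced inputs | Raw spikes |
|---|---|---|
| Best central rule | $n$ | $n$ |
| Best local rule | $n^2/\log^2n$ | $n$ |
| Exactly Bayesian, frozen sampling | $n^2$ | $n$ |
| Exactly Bayesian, online sampling | between $n^2/\log^2n$ and $n^2$ | not determined here |

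Table 1: Learning times for binary targets, up to factors that depend only on the spike probability $p$.

## 3 Discussion

We asked whether learning from reward is slow because of the reward, because of locality, or because of approximate inference. In this model the reward is never the obstacle, since a central learner always needs only order $n$ trials. With balanced inputs the obstacle is locality, and no amount of synaptic complexity removes it. This gives Synaptic Sampling a role beyond reporting uncertainty: as a way of exploring, it is optimal among local rules up to a factor $O(\log^2n)$. With raw spikes, locality costs only a constant factor. Cancelling the mean input therefore slows the best local rule by a factor of order $n/\log^2n$, provided the cancellation is accurate to $(\log n)/n$ standard deviations.

In neuroscience, the closest earlier result is that of Werfel, Xie and Seung [2]. They computed learning curves for three specific algorithms in linear networks, and found weight perturbation to be slower than node perturbation by a factor of the order of the number of inputs. Synaptic noise was proposed as a source of exploration in [3], and shared postsynaptic noise in [4]. Our central rule and our common-shift rule are forms of node perturbation. Züge et al. [5] showed that weight perturbation can match node perturbation on temporally extended, low-dimensional tasks. The mechanism in Theorem 3(ii) is different, as it works with single-step trials and full-rank inputs. These studies concern particular rules, whereas Theorems 1 and 2 concern all local rules.

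In machine learning, lower bounds that are quadratic in the dimension are known for optimization from noisy function values [6]. They assume that the learner does not see the inputs behind those values. They cannot apply here, where the synapses collectively see every input. Our proof is closer to that of Hadar et al. [7], who bounded the information that two parties exchange by the information they put on a shared blackboard. The first inequality in Eq. (7) is an $n$-party analogue of theirs, with $D$ a directed information in the sense of Massey [8]. Unlike a blackboard protocol, our problem comes with no useful bit budget, and the second inequality supplies one. It draws on the known principle that strong conditional correlations make observations informative about individual variables [9]. Selecting extreme samples was used for distributed estimation in [10]. The proof of Theorem 3(i) follows the pattern of information-based analyses of Thompson sampling [11].

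Several restrictions should be kept in mind. The lower bound uses bounded weights, independent spikes, feedback noise of variance $n$, and weights that are chosen before the current spike is seen. Our targets are bounded, whereas those of [1] are log-normal. The constants are not uniform as $p\to0$, so we make no quantitative claim about the very sparse simulations of [1]. The replay rule shows that the bound is tight, and is not proposed as a biological mechanism. Finally, we have not determined whether online sampling retains the speed of frozen sampling for raw spikes. Continual updating may cancel the bias on which that speed depends, in which case delaying the expression of plasticity would make learning faster.

# Methods

We first fix notation (Sec. M1). We then prove Theorem 2 and the lower bounds in Theorem 1 (Sec. M2), construct rules that attain those bounds (Sec. M3), and prove Theorem 3 (Sec. M4).

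## M1 Notation and standard facts

The letters $C$ and $c$ denote positive constants that depend only on $p$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a random variable, and $\mathsf B$ for the two-point law of $z_i$. Logarithms are natural.

On a trial with weight error $e=\theta-w\in[-2,2]^n$,

$$
\Delta=m+e\cdot z+\xi,\qquad m=a\sum_ie_i,\qquad v\equiv\operatorname{Var}[\Delta\mid e]=n+|e|^2\in[n,5n]. \tag{M.1}
$$

The variables $z$ and $\xi$ are independent of $e$ and of the past. Since the $z_i$ are bounded and independent,

$$
\mathbb E[f^2\mid e]=v+m^2,\qquad \mathbb E[f^{2k}\mid e]\le C(n+m^2)^k\quad(k\le4). \tag{M.2}
$$

The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It satisfies $\mathrm{TV}^2\le H^2\le\mathrm{KL}$ and is subadditive over independent observations. By the Cauchy–Schwarz inequality,

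$$
(\mathbb E_Pg-\mathbb E_{P'}g)^2\le2\big(\mathbb E_Pg^2+\mathbb E_{P'}g^2\big)H^2(P,P'). \tag{M.3}
$$

We use two further results.

- The Gaussian logarithmic Sobolev inequality [12]: if $y$ is standard normal and $\mathbb E\,g(y)^2=1$, then $\mathbb E[g^2\log g^2]\le2\,\mathbb E[g'^2]$.
- The sub-Gaussian moment bound [13, Secs. 2.5–2.6]: if $P(|X|>s)\le2e^{-s^2/K}$ for all $s\ge0$, then $\log\mathbb E\,e^{\lambda(X-\mathbb EX)}\le CK\lambda^2$ for all real $\lambda$.

## M2 The information bound

### M2.1 A single trial

The first lemma says that one reward reveals very little about one spike, unless the error has a large mean.

**Lemma 1.** *Fix $e\in[-2,2]^n$ and any real $m$. Let $\Delta=m+e\cdot z+\xi$, $f=|\Delta|$ and $v=n+|e|^2$. Then*

$$
\mathrm{KL}\big(\operatorname{law}(\Delta)\,\|\,\mathcal N(m,v)\big)\le C/n, \tag{M.4a}
$$

$$
\|\mathbb E[\xi\mid f]\|^2\le C(1+m^2),\qquad \|\mathbb E[z_i\mid f]\|^2\le C(1+m^2)/n^2. \tag{M.4b}
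$$

*Proof.* Let $z_i'$ be an independent copy of $z_i$, and set $h=e_i(z_i'-z_i)$. Exchanging $z_i$ with $z_i'$ and then shifting $\xi$ by $h$ gives, for bounded $g$,

$$
\mathbb E[z_ig(\Delta)]=\mathbb E[z_i'g(\Delta+h)]=\mathbb E\big[g(\Delta)\,z_i'\,e^{h\xi/n-h^2/2n}\big].
$$

Given $h$, the exponential differs from $1+h\xi/n$ by a term with mean square $e^{h^2/n}-1-h^2/n\le C/n^2$. Averaging $z_i'(1+h\xi/n)$ over $z_i'$ gives $e_i\xi/n$. Hence

$$
\mathbb E[z_i\mid\Delta]=\frac{e_i}{n}\mathbb E[\xi\mid\Delta]+r_i,\qquad\|r_i\|\le C/n. \tag{M.5}
$$

Multiplying by $e_i$, summing over $i$ and adding $\mathbb E[\xi\mid\Delta]$, we obtain

$$
\Delta-m=\frac vn\,\mathbb E[\xi\mid\Delta]+r,\qquad\|r\|\le C. \tag{M.6}
$$

Let $P$ be the density of $\Delta$, and $q$ that of $\mathcal N(m,v)$. Because $(\log P)'(\Delta)=-\mathbb E[\xi\mid\Delta]/n$, Eq. (M.6) says that $(\log(P/q))'=r/v$. Regard $u=\sqrt{P/q}-1$ as a function of $y=(\Delta-m)/\sqrt v$. Then

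$$
\mathbb E_q[u'^2]=\frac{\|r\|^2}{4v}\le \frac Cn.
$$

The logarithmic Sobolev inequality gives Eq. (M.4a), and hence $\mathbb E_q[u^2]=H^2(P,q)\le C/n$.

Integration by parts gives $\mathbb E_q[y^2u^2]=\mathbb E_q[u^2+2yuu']$. Using $2yuu'\le\frac12y^2u^2+2u'^2$, we find $\mathbb E_q[y^2u^2]\le2\mathbb E_q[u^2]+4\mathbb E_q[u'^2]\le C/n$. Since $\Delta^2\le2m^2+2vy^2$,

$$
\int s^2\Big(\sqrt{P(s)}-\sqrt{q(s)}\Big)^2ds\le C(1+m^2).
$$

For the Gaussian density, direct integration gives

$$
\int s^2\Big(\sqrt{q(s)}-\sqrt{q(-s)}\Big)^2ds=2(v+m^2)-2ve^{-m^2/2v}\le3m^2.
$$

By the triangle inequality, these two bounds imply

$$
\|\mathbb E[\Delta\mid f]\|^2=\int_0^\infty s^2\frac{(P(s)-P(-s))^2}{P(s)+P(-s)}\,ds\le\int s^2\Big(\sqrt{P(s)}-\sqrt{P(-s)}\Big)^2ds\le C(1+m^2).
$$

Conditioning Eq. (M.6) on $f$ now gives the first bound in Eq. (M.4b). Conditioning Eq. (M.5) on $f$ gives the second. ∎

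### M2.2 What can be extracted from a trial afterwards

Later rewards may reveal more about the spikes on an earlier trial. The next lemma bounds their total effect on individual spikes by their effect on the joint law.

**Lemma 2.** *In the setting of Lemma 1, suppose $m^2\le n$, and let $L\ge1$. Let $Q_f$ be the law of $z$ given $f$. There is a function $R(f)\ge0$ with $\mathbb ER\le C\big((1+m^2)/n+e^{-L/2}\big)$ such that every law $\nu$ of $z$, with marginals $\nu_i$, satisfies*

$$
\sum_i\mathrm{KL}(\nu_i\|\mathsf B)\le CL\,\mathrm{KL}(\nu\|Q_f)+R(f). \tag{M.7}
$$

*Proof.* The density of $f$ given $z$ is at most $\sqrt{2/\pi n}$. Let $\varphi$ be the marginal density of $f$, and define $\Lambda\ge0$ by $e^{\Lambda}=\sqrt{2/\pi n}\,/\varphi(f)$. By Bayes' theorem, $Q_f\le e^\Lambda\,\mathsf B^{\otimes n}$. Splitting according to whether $f$ exceeds $e^{s/3}\sqrt n$, and using $\mathbb Ef^2\le6n$, we have

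$$
P(\Lambda>s)\le6e^{-2s/3}+e^{s/3}e^{-s}=7e^{-2s/3}. \tag{M.8}
$$

Suppose first that $\Lambda\le L$. For a unit vector $\alpha$, Hoeffding's inequality gives

$$
Q_f(|\alpha\cdot z|>s)\le\min\{1,2e^{L-cs^2}\}\le2e^{-s^2/CL}.
$$

The variational formula for KL divergence and the sub-Gaussian moment bound then give, for all $\lambda$,

$$
\lambda\,\alpha\cdot(\mathbb E_\nu z-\mathbb E_{Q_f}z)\le\mathrm{KL}(\nu\|Q_f)+CL\lambda^2.
$$

Optimizing over $\alpha$ and $\lambda$ yields $|\mathbb E_\nu z-\mathbb E_{Q_f}z|^2\le CL\,\mathrm{KL}(\nu\|Q_f)$. Since $z_i$ is standardized and takes two values, $\mathrm{KL}(\nu_i\|\mathsf B)\le\chi^2(\nu_i\|\mathsf B)=(\mathbb E_\nu z_i)^2$. The left side of Eq. (M.7) is therefore at most $CL\,\mathrm{KL}(\nu\|Q_f)+2|\mathbb E_{Q_f}z|^2$.

If instead $\Lambda>L$, we use

$$
\sum_i\mathrm{KL}(\nu_i\|\mathsf B)\le\mathrm{KL}(\nu\|\mathsf B^{\otimes n})\le\mathrm{KL}(\nu\|Q_f)+\Lambda.
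$$

So we may take $R=2|\mathbb E_{Q_f}z|^2+\Lambda\mathbf 1\{\Lambda>L\}$. The bound on $\mathbb ER$ follows from Eqs. (M.4b) and (M.8). ∎

### M2.3 What a trial can broadcast

We now let the weight error be random, and bound the information that the reward carries about it. Set $b^2=na^2$, so that $m^2\le4b^2n$.

**Lemma 3.** *Suppose $b^2\le1/4$. Let $e$ have any law on $[-2,2]^n$, let $f$ be generated by Eq. (M.1), and put $J=\sum_iI(e_i;f)$. Then*

$$
I(e;f)\le C\Big(b^4+1/n+\sqrt{J/n}\Big). \tag{M.9}
$$

*Proof.* Let $\bar v=\mathbb Ev$ and $\kappa^2=\operatorname{Var}[v]/n^2$, and let $q_{m,v}$ be the density of $|\mathcal N(m,v)|$. We have $I(e;f)\le\mathbb E\,\mathrm{KL}(P_{f|e}\|q_{0,\bar v})$. By Eq. (M.4a) and data processing, $\mathrm{KL}(P_{f|e}\|q_{m,v})\le C/n$. The difference between these two divergences is the conditional mean of

$$
\log\frac{q_{m,v}(f)}{q_{0,\bar v}(f)}=-\frac{m^2}{2v}+\log\cosh\frac{mf}{v}-\frac12\log\frac v{\bar v}+\frac{f^2}2\Big(\frac1{\bar v}-\frac1v\Big).
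$$

Write $\beta^2=m^2/v\le4b^2$ and $\rho=v/\bar v\in[1/5,5]$. By $\log\cosh s\le s^2/2$ and Eq. (M.2), this conditional mean is at most

$$
\tfrac12\beta^4+\tfrac12(\rho-1-\log\rho)+\tfrac12\beta^2(\rho-1)\le C\big(b^4+(\rho-1)^2\big).
$$

Averaging over $e$ gives

$$
I(e;f)\le C(b^4+1/n+\kappa^2). \tag{M.10}
$$

If $\kappa\le8b^2$, the lemma follows. Otherwise,

$$
\sum_i\operatorname{Cov}[e_i^2,f^2]=\operatorname{Cov}[v,v+m^2]\ge n^2\kappa(\kappa-4b^2)\ge n^2\kappa^2/2.
$$

Apply Eq. (M.3) with $g=e_i^2f^2$ to the joint law of $(e_i,f)$ and the product of its marginals. By Eq. (M.2), this gives $\operatorname{Cov}[e_i^2,f^2]^2\le Cn^2I(e_i;f)$. The Cauchy–Schwarz inequality then yields $n^4\kappa^4/4\le Cn^3J$. Thus $\kappa^2\le C\sqrt{J/n}$, which we insert into Eq. (M.10). ∎

### M2.4 Proof of Theorem 2

The coins are independent of the targets, so we may condition on all of them and treat the rule as deterministic.

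We begin with the term $1/n$ in Eq. (6). Give the learner all inputs, all signed errors $\Delta(t)$, and all targets other than $\theta_i$. The information about $\theta_i$ is at most the average KL divergence from the law that these data would have if $\theta_i$ were identically zero. By the chain rule,

$$
I(\theta_i;\text{all data})\le\sum_{t=1}^T\frac{\mathbb E[\theta_i(t)^2x_i(t)^2]}{2n}\le\frac Tn. \tag{M.11}
$$

This holds for central rules too. It proves Eq. (6) when $b^2>1/4$, so from now on $b^2\le1/4$. Set

$$
\varepsilon=b^2+1/n,\qquad L=2\log(1/\varepsilon).
$$

Then $1\le L\le2\log n$, $e^{-L/2}=\varepsilon$ and $L\varepsilon\le1$.

Subscripts such as $<t$ denote histories. Let $\pi_i$ be the prior on $\theta_i$, and define

$$
S_t=\sum_i\mathbb E\,\mathrm{KL}\Big(\operatorname{law}(\theta_i,z_{i,\le t}\mid f_{\le t})\,\Big\|\,\pi_i\otimes\mathsf B^{\otimes t}\Big),\qquad
D=\sum_{t=1}^TI\big(\theta,z_{<t};f(t)\mid f_{<t}\big). \tag{M.12}
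$$

Put $S=S_T$. The $i$th term of $S$ equals $I(\theta_i;z_{i,\le T},f_{\le T})$ plus a nonnegative divergence. The weights of synapse $i$ are functions of its inputs and the rewards, so

$$
\sum_iI\big(\theta_i;\mathcal D_i(T)\big)\le S. \tag{M.13}
$$

*Bounding $S$ by $D$.* Let $\nu_t$ be the law of $z(t)$ given $(\theta,z_{<t},f_{\le T})$. Let $Q_t$ be its law given $(\theta,z_{<t},f_{\le t})$. The latter is the law $Q_f$ of Lemma 2, with $e=e(t)$ and $f=f(t)$.

Expand each term of $S$ by the chain rule. Independence of the targets gives $\sum_iI(\theta_i;f_{\le T})\le I(\theta;f_{\le T})$. By convexity, conditioning also on the other synapses' targets and past inputs can only increase the expected divergence of $z_i(t)$ from $\mathsf B$. Hence

$$
S\le I(\theta;f_{\le T})+\sum_t\mathbb E\sum_i\mathrm{KL}(\nu_{t,i}\|\mathsf B)\le I(\theta;f_{\le T})+CL\sum_t\mathbb E\,\mathrm{KL}(\nu_t\|Q_t)+C\varepsilon T,
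$$

where the second step is Lemma 2. Moreover,

$$
I(\theta;f_{\le T})=\sum_sI\big(\theta;f(s)\mid f_{<s}\big),\qquad
\mathbb E\,\mathrm{KL}(\nu_t\|Q_t)=\sum_{s>t}I\big(z(t);f(s)\mid\theta,z_{<t},f_{<s}\big).
$$

For fixed $s$, the terms involving $f(s)$ add up to $I(\theta,z_{<s};f(s)\mid f_{<s})$. Thus $I(\theta;f_{\le T})+\sum_t\mathbb E\,\mathrm{KL}(\nu_t\|Q_t)=D$, and

$$
S\le CLD+C\varepsilon T. \tag{M.14}
$$

The $t$th term of $D$ equals $I(e(t);f(t)\mid f_{<t})$, which is bounded by Eq. (M.10). In particular, $D$ and $S$ are finite.

*Bounding $D$ by $S$.* The chain rule also gives

$$
S_t-S_{t-1}\ge\sum_iI\big(\theta_i,z_{i,<t};f(t)\mid f_{<t}\big)\ge\sum_iI\big(e_i(t);f(t)\mid f_{<t}\big).
$$

The second step uses locality: given $f_{<t}$, the error $e_i(t)$ is a function of $(\theta_i,z_{i,<t})$. Apply Lemma 3 conditionally on $f_{<t}$, average, and sum over $t$. Since $S_0=0$, concavity of the square root gives

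$$
D\le CT(b^4+1/n)+C\sqrt{TS/n}. \tag{M.15}
$$

*Combining the bounds.* Insert Eq. (M.15) into Eq. (M.14), and use $Lb^4\le L\varepsilon^2\le\varepsilon$. We obtain

$$
S\le CL\sqrt{TS/n}+CT(\varepsilon+L/n).
$$

It follows that $S\le CT(\varepsilon+L^2/n)\le CT(na^2+\log^2n/n)$. With Eq. (M.13), this proves Theorem 2. ∎

By Fano's inequality and concavity of the binary entropy, an average error of at most $1/10$ on binary targets requires more than $1/3$ nat per synapse on average. The lower bounds in Theorem 1 therefore follow from Eqs. (M.11) and (6).

## M3 Rules that attain the bound

Let $\Theta=\sum_i\theta_i$. We fix binary targets with $|\Theta|\le10\sqrt n$, an event of probability at least $0.99$. Expectations in this section are conditional on the targets.

Each rule averages independent observations of a statistic $U_i$. Suppose the two possible targets give means on opposite sides of a known threshold, at distance at least $d$ from it, and that $\mathbb EU_i^2\le V$. By Chebyshev's inequality, $\lceil20V/d^2\rceil$ observations give an error probability of at most $0.05$.

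### M3.1 The central rule

Draw all weights as independent fair signs on every trial, and take $U_i=-z_i(z\cdot w)f^2$. Only the part of $f^2$ that is linear in $w$ survives averaging, so

$$
\mathbb EU_i=2\,\mathbb E[z_i(x\cdot\theta)(x\cdot z)].
$$

Here $x\cdot\theta=a\Theta+z\cdot\theta$ and $x\cdot z=n+\sum_k(z_k^2-1+az_k)$. Independence of the coordinates gives $\mathbb EU_i=2n\theta_i+O(\sqrt n)$. By Eq. (M.2) and the Cauchy–Schwarz inequality, $\mathbb EU_i^2\le Cn^3$. So $O(n)$ trials suffice.

### M3.2 A common shift, for $a\ge(\log n)/n$

Let $\eta=\min\{1,1/(a\sqrt n)\}$. On each trial the synapses share a fair sign $s$, and all set $w_i=\eta s$. Take $U_i=-sz_if^2$. By Eq. (5),

$$
\mathbb EU_i=2\eta\big((\gamma+an)\theta_i+a\Theta\big).
$$

Since $an\ge\log n$, we have $\theta_i\,\mathbb EU_i\ge a\eta n$ for large $n$. Also $|m|\le11\sqrt n$, so $\mathbb EU_i^2\le Cn^2$. The number of trials needed is $O(1/(a\eta)^2)=O(n+a^{-2})$, in agreement with Eq. (4).

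### M3.3 Replay of rare trials, for $a<(\log n)/n$

In this range $|m|\le2\log n$ on every trial. Set $\lambda=\frac1{10}\sqrt{(\log n)/n}$ and $K=\lceil C_0n/\log n\rceil$, where $C_0$ is a large constant.

*Marking.* All weights are held at $-1$, so $e_i=1+\theta_i\in\{0,2\}$. Using a shared coin, the synapses mark a trial with probability $\min\{1,\cosh(\lambda f)/\sqrt n\}$, and each remembers its own input on the marked trials. The marking probability is at least $n^{-1/2}$. So $K$ trials are marked within $n^{7/4}$ trials with probability $1-o(1)$.

The marked trials are independent, and each has the law of an ordinary trial reweighted by $\min\{\cosh(\lambda\Delta),\sqrt n\}$. Removing the cap changes this law in total variation by at most

$$
\mathbb E\big(\cosh(\lambda\Delta)-\sqrt n\big)_+\le n^{-5/2}\,\mathbb E\cosh(6\lambda\Delta)\le n^{-5/2}\,e^{6\lambda|m|+18\lambda^2v(1+o(1))}\le n^{-3/2}.
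$$

Here we used $\log\mathbb Ee^{uz_i}=\frac12u^2(1+o(1))$ as $u\to0$, and $18\lambda^2v\le0.9\log n$. Since $Kn^{-3/2}\to0$, we may work with the uncapped law.

That law is a mixture of the two exponential tilts $e^{s\lambda\Delta}$, $s=\pm1$. Under either tilt the $z_k$ are independent and bounded, with means $s\lambda e_k(1+o(1))$. Let $G=\sum_kz_k$. Because $\sum_ke_k=n(1+o(1))$,

$$
\mathbb E[z_iG]=(1+o(1))\,\frac{e_i\log n}{100}+O(1),\qquad\mathbb EG^2\le Cn\log n. \tag{M.16}
$$

*Replay.* Each marked trial is replayed for $\lceil n/\log n\rceil$ trials. During replay, a synapse that received a spike on the marked trial uses fresh, private, fair signs as its weights. The other synapses use weight 0. The number of noisy synapses is $M=np+\sqrt{p(1-p)}\,G$, and by Eq. (M.2) each replay trial satisfies

$$
\mathbb E[f^2\mid\text{marked trial}]=2n+(1+a^2)M+a^2\Theta^2.
$$

The last term is $o(1)$, and the conditional variance of $f^2$ is at most $Cn^2$. Every synapse can therefore compute the same estimate $\hat G$, by averaging $f^2$ over the replay, dropping the last term and solving for $G$. Given the marked trial, $\hat G$ has bias $o(1)$ and variance at most $Cn\log n$.

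*Decision.* Synapse $i$ averages $U_i=z_i\hat G$ over the marked trials, and guesses $+1$ if the average exceeds $(\log n)/100$. By Eq. (M.16), the mean of $U_i$ is $(1+o(1))(\log n)/50$ if $\theta_i=1$, and $O(1)$ if $\theta_i=-1$. Its second moment is at most $Cn\log n$. So $K$ marked trials suffice when $C_0$ is large. The total number of trials is at most

$$
n^{7/4}+K\lceil n/\log n\rceil=O(n^2/\log^2n).
$$

This completes the proof of Theorem 1. ∎

## M4 Exactly Bayesian synapses

### M4.1 Online sampling

The process is defined recursively: the joint law of the first $t-1$ trials determines the posteriors, and these determine the law of trial $t$.

Condition on $\mathcal D_i(t-1)$, and let $\mu_i$ and $\sigma_i^2$ be the posterior mean and variance. The deviation $w_i(t)-\mu_i$ has mean 0 and variance $\sigma_i^2$, and is independent of the targets and of the other weights. Take $U_i=-(w_i(t)-\mu_i)f(t)^2$. For $a=0$ we have $\mathbb E[f^2\mid e]=n+|e|^2$, so

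$$
\mathbb E[(\theta_i-\mu_i)U_i]=-\mathbb E\big[(\theta_i-\mu_i)(w_i-\mu_i)(\theta_i-w_i)^2\big]=2\sigma_i^4,\qquad\mathbb EU_i^2\le Cn^2\sigma_i^2.
$$

The synapse knows $U_i$ after the trial. So the expectation on the left is unchanged if $\theta_i$ is replaced by the updated posterior mean $\mu_i'$. The Cauchy–Schwarz inequality gives $\mathbb E(\mu_i'-\mu_i)^2\ge c\sigma_i^6/n^2$, and this quantity is the expected decrease in posterior variance.

Let $P_t$ be the unconditional mean of the posterior variance after $t$ trials. By Jensen's inequality,

$$
P_t\le P_{t-1}-cP_{t-1}^3/n^2.
$$

Hence $P_t^{-2}\ge P_{t-1}^{-2}+2c/n^2$, with $P_0=1$, which is the stated bound on the variance. The conditional probability of a wrong guess is $(1-|\mu_i|)/2\le\sigma_i^2/2$, so $O(n^2)$ trials suffice. This proves Theorem 3(i). ∎

### M4.2 Frozen sampling

All weights are now independent fair signs. The exact posterior guesses at least as well as any other function of the same data, so for the upper bound it is enough to exhibit a good statistic. We again fix targets with $|\Theta|\le10\sqrt n$. Then $\mathbb Ef^4\le Cn^2$.

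If $a\le n^{-1/2}$, take $U_i=-w_if^2$, which is weight perturbation. Its mean is $2\theta_i+2a^2\Theta=2\theta_i+o(1)$, so $O(n^2)$ trials suffice.

If $a>n^{-1/2}$, take the two statistics $U_i^s=\mathbf 1\{w_i=s\}z_if^2$, for $s=\pm1$. Let $\Theta_i=\Theta-\theta_i$. By Eq. (5),

$$
\mathbb EU_i^{s}=\begin{cases}0,&s=\theta_i,\\[2pt] 2(\gamma+2a+a\theta_i\Theta_i),&s=-\theta_i.\end{cases}
$$

Under the prior, $\theta_i\Theta_i$ lies in any given interval of length $c_0\sqrt n$ with probability at most $C(c_0+n^{-1/2})$. For a small constant $c_0$, the second mean therefore has magnitude at least $c_0a\sqrt n$, outside a further event of probability $0.01$. The synapse guesses the value of $s$ whose empirical average is smaller in magnitude. By Chebyshev's inequality, $O(n/a^2)$ trials suffice.

For the lower bound, tell synapse $i$ all the sampled weights and all the other targets. These are independent of $\theta_i$. Given them and $\theta_i$, the pairs $(z_i(t),f(t))$ are independent across trials. Given $z_i$ as well, we can write

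$$
\Delta=\alpha+m_i+\sum_{k\ne i}e_kz_k+\xi,\qquad \alpha=x_ie_i,\qquad m_i=a\sum_{k\ne i}e_k.
$$

Changing $\theta_i$ changes only the bounded shift $\alpha$. The Fisher information in $f$ about this shift is $\|\mathbb E[\xi\mid f]\|^2/n^2$. Apply Lemma 1 with $e_i$ replaced by 0 and with mean $m_i+\alpha$. It bounds the Fisher information by $C(1+m_i^2)/n^2$, for every shift between the two values of $\alpha$.

The squared Hellinger distance is at most a quarter of the squared change in $\alpha$ times the largest Fisher information. So each trial contributes at most $C(1+m_i^2)/n^2$ to the squared Hellinger distance between the hypotheses $\theta_i=\pm1$. Since $\mathbb Em_i^2=2(n-1)a^2$, summing over trials and averaging over the revealed variables gives

$$
\mathbb E\,\mathrm{TV}^2\le CT(1+na^2)/n^2.
$$

An error probability of at most $1/10$ requires $\mathbb E\,\mathrm{TV}\ge4/5$. Hence $T\ge cn^2/(1+na^2)$, which proves Theorem 3(ii). ∎
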